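# Rigidity and Flexibility of Iso-Convexity on Learned Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iso-Riemannian descent converges linearly when the objective is strongly convex and smooth in Euclidean arc length along the geodesics of a learned metric. Since that metric is a design choice, we ask when *some* metric makes the convexity hypothesis true. If one geometry must serve all noiseless measurements of a linear inverse problem, the answer is rigid: the data manifold is intrinsically flat, and a linear function of the measurement maps it isometrically onto Euclidean space. Almost every sensing matrix then needs at least as many rows as the dimension of the manifold's affine hull. If the geometry may depend on the objective, the answer is flexible. For an objective with one critical point, the best strong convexity constant is the infimum of its normalized infinity Laplacian, whenever this is positive. Flat pullback metrics approach this constant together with the best rate that the existing convergence theorem could certify. The construction uses a bounded latent space and imposes smoothness only along descent arcs. We show that neither feature can be removed.

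## 1 Introduction

A manifold $\mathcal M\subset\mathbb R^d$ fitted to data can serve as a prior, which leads to problems of the form $\inf_{x\in\mathcal M}f(x)$. The main example is the recovery of a signal $y\in\mathcal M$ from a linear measurement $Ay$, with objective
$$f_y(x):=\tfrac12\|Ax-Ay\|^2,\qquad A\in\mathbb R^{m\times d}.\tag{1}$$

Normalizing flows provide such a manifold together with a flat metric whose geodesics are known in closed form. Traversing these geodesics at constant Euclidean speed gives the iso-Riemannian geometry of Diepeveen and Needell [6]. Diepeveen and Weber [7] use it in the scheme
$$x^{(k+1)}=\exp^{\rm iso}_{x^{(k)}}\big(-r\,\mathbf P_{x^{(k)}}\nabla f(x^{(k)})\big),\tag{2}$$
where $\mathbf P_x$ is the orthogonal projection onto $T_x\mathcal M$. If $f$ is $\alpha$-strongly iso-g-convex and iso-$L$-smooth, and $0<r\le 1/L$, each step reduces the optimality gap by the factor $1-r\alpha$ [7, Thm. 3].

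That analysis takes the geometry as given. However, a manifold carries many geometries, and a failure of convexity might only mean that the wrong one was learned. This suggests the following question.

> *Which problems can be made strongly iso-g-convex by a choice of geometry, and with which constants?*

For classical geodesic convexity the constants can be changed at will. Every smooth Polyak–Łojasiewicz (PL) function with one minimizer is a squared norm, up to an additive constant, in a suitable global chart [4, Thm. 1.1]. In iso-Riemannian geometry we may choose the curves, but the ambient space measures their length. So the constants keep their meaning.

### 1.1 Contributions

We answer the question in its two natural readings. Earlier work is discussed in Appendix A.

**Rigidity for all measurements.** If one geometry makes all objectives (1) strongly iso-g-convex, then $BA:\mathcal M\to\mathbb R^{\dim\mathcal M}$ is an isometry for some matrix $B$, and the iso-geodesics are the geodesics of the induced metric (Theorem 1). Up to preconditioning, this is a characterization. A scale-invariant version holds on bounded regions (Theorem 2).

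**Flexibility for one objective.** The second derivative of $f$ in the direction of its gradient is the same in every iso-Riemannian geometry. Together with uniqueness of the critical point, this is the only obstruction, even among flat metrics (Theorem 3). The same flat metric gives the optimal smoothness constant on the arcs followed by (2).

### 1.2 Outline

Section 2 fixes notation. Sections 3 and 4 treat the two readings, and Section 5 lists what remains open. Proofs are deferred to Appendices B and C.

## 2 Preliminaries

**The data manifold.** Throughout, $\mathcal M$ is a smooth connected $n$-dimensional submanifold without boundary that is closed in $\mathbb R^d$, with $n\ge1$. Functions and metrics are smooth. Norms, inner products, lengths and Hessians refer to the metric *induced* by $\mathbb R^d$, which is complete. We write $G:=\mathbf P\nabla f$, and $U_R(x)$ for the intrinsic ball of radius $R$.

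**Admissible geometries.** Consider a second Riemannian metric on $\mathcal M$. For a unit vector $v\in T_x\mathcal M$, the *iso-geodesic* $\gamma_v$ is its geodesic in direction $v$, parametrized by Euclidean arc length, and $\exp^{\rm iso}_x(sv):=\gamma_v(s)$. We call the geometry *admissible* if each $\exp^{\rm iso}_x:T_x\mathcal M\to\mathcal M$ is globally defined and bijective. This covers the setting of the convergence theorems in [7].

**Flat pullbacks.** Let $\varphi$ be a diffeomorphism from $\mathcal M$ onto $\mathbb R^n$ or onto the open unit ball $\mathbb B^n$. The geodesics of the pulled back Euclidean metric are preimages of straight lines. Each half of such a curve leaves every compact set and hence has infinite length. The geometry is therefore admissible, and $\exp^{\rm iso}_x$ is a radial reparametrization of the diffeomorphism $\exp_x$. The learned manifolds of [7] have the form $\Phi^{-1}(\mathbb R^n\times\{0\})$ for a diffeomorphism $\Phi$ of $\mathbb R^d$, with $\varphi=\Phi|_{\mathcal M}$.

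**Convexity and smoothness.** Put $Q(v):=(f\circ\gamma_v)''(0)$. Then $f$ is *$\alpha$-strongly iso-g-convex* if $Q\ge\alpha$, *iso-g-convex* if $Q\ge0$, and *iso-$L$-smooth* if $Q\le L$. By Taylor's formula, these conditions are equivalent to [7, Defs. 1 and 2].

## 3 Convexity from an inverse problem perspective

A geometry is normally learned once, before any measurement is seen. So we first ask for one geometry that works for the whole family (1).

### 3.1 Rigidity of the data manifold

**Theorem 1 (Rigidity).** *Consider an admissible geometry on $\mathcal M$ in which $f_y$ is iso-g-convex for every $y\in\mathcal M$ and strongly iso-g-convex for at least one $y$.*

*Then, there is $B\in\mathbb R^{n\times m}$ such that $BA$ restricts to a Riemannian isometry from $\mathcal M$, with its induced metric, onto $\mathbb R^n$. Moreover, the iso-geodesics are the geodesics of the induced metric.*

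**Remark 1.** Conversely, suppose that such a $B$ exists. Then the induced metric is admissible, and the objectives (1) for the preconditioned operator $BA$ have $\alpha=L=1$. So, allowing left preconditioning of $A$, a suitable geometry exists if and only if a linear function of the measurement is a global isometric chart.

The proof uses distant signals $y$, but a finite range of scales already forces approximate flatness. Below, convexity on $\Omega$ means convexity along the iso-geodesic segments contained in $\Omega$.

**Theorem 2 (Stability on bounded regions).** *For all $m\in\mathbb N$, $\alpha\in(0,1]$ and $\varepsilon>0$ there is $\delta=\delta(m,\alpha,\varepsilon)>0$ with the following property. Let $\|A\|\le1$, and let $\Omega\supset U_R(x_0)$ be geodesically convex in an admissible geometry. Assume that, on $\Omega$, all $f_y$ with $y\in\Omega$ are iso-g-convex and $f_{x_0}$ is $\alpha$-strongly iso-g-convex.*

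*Then, there is $B\in\mathbb R^{n\times m}$ such that $\big|\|BA\xi\|-1\big|\le\varepsilon$ for every unit tangent vector $\xi$ at a point of $U_{\delta R}(x_0)$.*

The constant $\delta$ does not depend on the manifold or the geometry. In particular, no curvature bound is assumed.

### 3.2 Implications for denoising and compressed sensing

**Corollary 1.**

1. *If $n=d-1$ and the assumptions of Theorem 1 hold, then $\mathcal M$ is a hyperplane.*
2. *If $m$ is smaller than the dimension of the affine hull of $\mathcal M$, then for Lebesgue-almost every $A\in\mathbb R^{m\times d}$ no admissible geometry satisfies the assumptions of Theorem 1.*

**Remark 2.** The compressed sensing guarantee in [7, §3.3] is conditional on a geometric correction not outweighing the restricted isometry bound. For a Gaussian matrix, that condition almost surely fails for some noiseless measurement, unless the signal can already be recovered linearly from the affine hull alone.

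**Remark 3.** In codimension two, $\mathcal M$ need not be affine. Take $A=I$ and the helix $s\mapsto(a\cos s,a\sin s,\sqrt{1-a^2}\,s)$ with $0<a<1/\sqrt2$. If $y$ has parameter $t$, then $f_y''(s)=1-a^2+a^2\cos(s-t)\in[1-2a^2,1]$. Products with $\mathbb R^{n-1}$ give examples in every dimension.

## 4 Convexity from a single objective perspective

We now let the geometry depend on a nonconstant objective $f$. All geometries on a curve have the same iso-geodesics, so we assume $n\ge2$.

### 4.1 Constants that no geometry can improve

The *normalized infinity Laplacian* of $f$ and its extreme values are
$$\lambda_f:=\frac{\operatorname{Hess}f(G,G)}{\|G\|^2}\quad\text{on }\{G\ne0\},\qquad \alpha_f:=\inf\lambda_f,\qquad L_f:=\sup\lambda_f .$$

**Lemma 1.** *In every admissible geometry, $Q(\pm G/\|G\|)=\lambda_f$. Hence $\alpha$-strong iso-g-convexity implies $\alpha\le\alpha_f$, and iso-$L$-smoothness implies $L\ge L_f$. A strongly iso-g-convex function has at most one critical point.*

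**Remark 4.** The function $f(x)=\|x\|^2+3\sin^2\|x\|$ on $\mathbb R^n$ is the radial version of a standard PL example [10]. It is geodesically convex in a flat metric by [4]. Since $\lambda_f=2+6\cos(2\|x\|)$, it is iso-g-convex in no geometry.

### 4.2 Finding flat geometries with optimal constants

A *descent arc* is an iso-geodesic that starts in direction $-G$ and is stopped when the derivative of $f$ along it first vanishes.

**Theorem 3 (Flexibility).** *Assume that $f$ has at most one critical point and that $\alpha_f>0$. Let $0<\alpha<\alpha_f$ and $L>L_f$, with $L=\infty$ if $L_f=\infty$.*

*Then, there is a diffeomorphism $\varphi:\mathcal M\to\mathbb B^n$, mapping the sublevel sets of $f$ onto balls centred at the origin, such that in the pullback geometry:*

1. *$f$ is $\alpha$-strongly iso-g-convex on all of $\mathcal M$;*
2. *$Q\le L$ along every descent arc.*

Together with Lemma 1, this answers the question for a single objective. A strongly convexifying geometry exists if and only if $f$ has at most one critical point and $\alpha_f>0$. The supremum of the achievable constants is then $\alpha_f$, whether we allow all admissible metrics or only flat ones.

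By Lemma 1, the best contraction factor that [7, Thm. 3] could certify in any geometry is $1-\alpha_f/L_f$. Flat geometries approach it.

**Corollary 2 (Convergence).** *In Theorem 3, let $L<\infty$ and $0<r\le1/L$. Then $f$ has a minimizer $\bar x$, and the iterates (2) satisfy*
$$\tfrac{\alpha_f}2\|x^{(k)}-\bar x\|^2\le f(x^{(k)})-f(\bar x)\le(1-r\alpha_f)^k\big(f(x^{(0)})-f(\bar x)\big).$$
*On any prescribed sublevel set, this estimate and both conclusions of Theorem 3 also hold for a diffeomorphism onto $\mathbb R^n$. If $\mathcal M$ is a learned manifold, that diffeomorphism extends to one of $\mathbb R^d$.*

**Remark 5.** Chords of $\mathbb B^n$ are also the geodesics of the Beltrami–Klein metric. So Theorem 3 holds equally for a *complete* metric of constant curvature $-1$.

### 4.3 Sharpness

Theorem 3 uses the latent space $\mathbb B^n$ instead of $\mathbb R^n$, and it bounds $Q$ from above only on descent arcs. Both choices are forced.

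**Theorem 4 (Euclidean latent spaces do not suffice globally).** *There is a smooth $f:\mathbb R^2\to\mathbb R$ with one critical point and $\alpha_f=1$ that is not strongly iso-g-convex in the pullback geometry of any diffeomorphism $\mathbb R^2\to\mathbb R^2$.*

**Proposition 1 (Smoothness in all directions can be unattainable).** *On the paraboloid $x_3=x_1^2+x_2^2$, let $f$ be half the squared intrinsic distance to the vertex. Then $\alpha_f=L_f=1$, but no admissible geometry makes $f$ both strongly iso-g-convex and iso-$L$-smooth with $L<\infty$.*

For this objective, [7, Thm. 3] applies in no geometry, while Corollary 2 gives contraction factors arbitrarily close to zero.

## 5 Conclusions

For a single objective, the choice of geometry repairs convexity in every direction except that of the gradient, and flat metrics suffice. For all noiseless measurements at once, the geometry has no freedom left and the manifold must be flat. Uniform guarantees for inverse problems on curved manifolds must therefore be local or rest on weaker conditions, such as the PL inequality.

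Theorem 3 is an existence result, since its construction uses the gradient flow of $f$. We have not determined the best condition number when iso-$L$-smoothness is required in all directions. Our proof of Theorem 2 gives no explicit $\delta$.

## Appendix A. Related work

**Iso-Riemannian optimization.** The closest work is [7], which gives sufficient conditions for iso-g-convexity in a fixed geometry. Our Lemma 1 can be read off from the second derivative formula in [7, Lem. 1]. We know of no earlier converse, and of no earlier restriction on the manifolds for which these conditions can hold.

**Hidden convexity.** Wang and Ye [12] study which functions are geodesically convex for some connection. Boumal, Criscitiello and Rebjock [4] obtain complete convexifying metrics for PL functions on contractible manifolds, and Sontag [11] extends their normal form to weaker gradient inequalities. Convexity in these works refers to the affine parameter of the new geometry, and Remark 4 shows that it does not transfer to Euclidean arc length. Extending a Morse chart along the gradient flow is a standard device, used in [4]. What is new in Theorem 3 is the choice of compression along the flow and the resulting arc length estimates. Reparametrizing level values to gain convexity is classical [8]. The infinity Laplacian is due to Aronsson [1], and deriving a PL inequality from the decay of $\|G\|$ is the argument of Bakry and Émery [2].

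**Inverse problems on manifolds.** Few random measurements embed a compact manifold stably [3], and random generative networks have benign least squares landscapes [9]. Neither statement asserts convexity, so neither conflicts with Corollary 1. Sending the signal to infinity to produce affine functions is inspired by the use of Busemann functions in the splitting theorem [5], although we make no curvature assumption.

## Appendix B. Proofs of the results in Section 3

For $\mathcal N\subset\mathbb R^m$, let $\mathcal E$ be the set of limits of $z_j/\|z_j\|$ with $z_j\in\mathcal N$ and $\|z_j\|\to\infty$. Let $\pi$ be the orthogonal projection onto $\operatorname{span}\mathcal E$.

**Lemma 2.** *Let $\Gamma:\mathbb R\to\mathcal N$ be Lipschitz. Assume that $\|\Gamma-z\|^2$ is convex for every $z\in\mathcal N$, and that $\frac12\|\Gamma\|^2$ is $\alpha$-strongly convex with $\alpha>0$. Then, $\pi\Gamma(s)=\pi\Gamma(0)+sv$ for a vector $v$ with $\|v\|\ge\sqrt\alpha$.*

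*Proof.* Let $e\in\mathcal E$, with a defining sequence $z_j$. The convex functions
$$\big(\tfrac12\|\Gamma\|^2-\langle\Gamma,z_j\rangle\big)/\|z_j\|\tag{3}$$
converge pointwise to $-\langle e,\Gamma\rangle$. Hence $\langle e,\Gamma\rangle$ is concave and Lipschitz. It follows that $v_\pm:=\lim_{s\to\pm\infty}\pi\Gamma(s)/s$ exist and satisfy
$$\langle e,v_+-v_-\rangle\le0\qquad\text{for all }e\in\mathcal E.\tag{4}$$

By compactness of the unit sphere, $\|z-\pi z\|=o(\|z\|)$ as $z\to\infty$ in $\mathcal N$. Strong convexity gives $\|\Gamma(s)\|^2\ge\alpha s^2-O(|s|)$. As $\Gamma$ is Lipschitz, we get $\Gamma(s)/s\to v_\pm$ and $\|v_\pm\|\ge\sqrt\alpha$. In particular, $v_+/\|v_+\|$ and $-v_-/\|v_-\|$ belong to $\mathcal E$.

So (4) holds with $e$ replaced by $v_+$ and by $-v_-$. Adding the two inequalities gives $v_+=v_-$. A concave function with equal slopes at both ends is affine. Thus each $\langle e,\Gamma\rangle$ is affine, which proves the claim. ∎

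*Proof of Theorem 1.* Translate $\mathcal M$ so that $0\in\mathcal M$ and $f_0$ is $\alpha$-strongly iso-g-convex. Take $\mathcal N=A\mathcal M$ and $Z:=\pi A$. Lemma 2 applies to $A\gamma$ for every iso-geodesic $\gamma$, so
$$Z\gamma'\text{ is constant},\qquad \|Z\gamma'\|\ge\sqrt\alpha.\tag{5}$$
In particular, $\|Z\xi\|\ge\sqrt\alpha\|\xi\|$ for every tangent vector $\xi$. Choose $C\in\mathbb R^{n\times m}$ with $\|C\|\le\alpha^{-1/2}$ such that $T:=CZ$ is isometric on $T_0\mathcal M$.

Let $\xi\in T_q\mathcal M$ be a unit vector. For large $s$, put $x=\gamma_\xi(s)$ and $\eta=\gamma_\xi'(s)$. Let the iso-geodesic from $0$ to $x$ have length $\ell$, initial velocity $\xi_0$ and final velocity $\eta_0$. By (5),
$$Zq+sZ\eta=Zx=\ell Z\eta_0 .$$
Since $\eta$ and $\eta_0$ are unit vectors in the same tangent space,
$$|s-\ell|\le\|s\eta-\ell\eta_0\|\le\alpha^{-1/2}\|Zq\|.$$
Again by (5), $Tq+sT\xi=\ell T\xi_0$, and $\|T\xi_0\|=1$. Therefore
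$$\big|\|T\xi\|-1\big|\le\frac{\|Tq\|+|s-\ell|}{s}\le\frac{2\|Zq\|}{\sqrt\alpha\,s}.\tag{6}$$
Letting $s\to\infty$ shows that $T|_{\mathcal M}$ is a local isometry. It is bijective because $T\circ\exp_0^{\rm iso}=T|_{T_0\mathcal M}$. By (5), it maps iso-geodesics to straight lines. So $B=C\pi$ proves the claim. ∎

*Proof of Theorem 2.* The assumptions are invariant under translations and dilations of $\mathcal M$. If the theorem fails, there are examples $(\mathcal M_k,A_k,\Omega_k)$ with $x_0=0$ and $R_k\to\infty$ for which the conclusion fails on $U_1(0)$. Pass to a subsequence along which $A_k\Omega_k$ converges in the Kuratowski sense to a set $\mathcal N\subset\mathbb R^m$. Define $\mathcal E$ and $\pi$ from $\mathcal N$, and put $Z_k=\pi A_k$.

We claim that for each fixed $\rho$, as $k\to\infty$,
$$Z_k\gamma'(s)=Z_k\gamma'(0)+o(1),\qquad\|Z_k\gamma'(0)\|\ge\sqrt\alpha-o(1),\tag{7}$$
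uniformly over $|s|\le\rho$ and iso-geodesics $\gamma$ of $\mathcal M_k$ starting in $U_\rho(0)$. It suffices to prove this along a subsequence of an arbitrary sequence of such curves $\gamma_k$.

These curves lie in $\Omega_k$ for $|s|\le R_k-\rho$. By Arzelà–Ascoli, a subsequence of $\Gamma_k=A_k\gamma_k$ converges locally uniformly to a curve $\Gamma$ that satisfies the assumptions of Lemma 2. Let $v$ be the velocity of $\pi\Gamma$. For $e\in\mathcal E$, a diagonal choice gives $z_k\in A_k\Omega_k$ with $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to e$. The convex functions (3), formed with $\Gamma_k$ and $z_k$, converge to the affine function $-\langle e,\Gamma\rangle$. So their derivatives converge locally uniformly to $-\langle e,v\rangle$. These derivatives equal $-\langle e,\Gamma_k'\rangle+o(1)$. Hence $\pi\Gamma_k'\to v$ locally uniformly, which proves (7).

Now fix $s>2\max(1,\varepsilon^{-1})/\sqrt\alpha$. Choose $C_k$ with $\|C_k\|\le\alpha^{-1/2}+o(1)$ such that $C_kZ_k$ is isometric on $T_0\mathcal M_k$, and repeat the derivation of (6) for $q\in U_1(0)$. The segment from $0$ to $x$ lies in $\Omega_k$, so strong convexity gives $\sqrt\alpha\,\ell\le\|A_kx\|\le s+1$. Thus (7), with $\rho=(s+2)/\sqrt\alpha$, replaces every use of (5). We obtain
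$$\big|\|C_kZ_k\xi\|-1\big|\le\frac{2}{\sqrt\alpha\,s}+o(1)<\varepsilon$$
for large $k$, uniformly in $q$ and $\xi$. This is a contradiction. ∎

*Proof of Corollary 1.* For the first claim, let $T=BA$, let the unit vector $\nu$ span $\ker T$, and let $T^+$ be the pseudoinverse. The inverse of $T|_{\mathcal M}$ has the form $z\mapsto T^+z+u(z)\nu$. It is an isometry, so $(D_zu[v])^2=\|v\|^2-\|T^+v\|^2$ does not depend on $z$. By continuity, $u$ is affine.

For the second claim, let $D=\operatorname{span}(\mathcal M-\mathcal M)$. We may assume that some linear map $T_0$ restricts to an isometry $\mathcal M\to\mathbb R^n$, since otherwise no $A$ qualifies. Two such isometries differ by a rigid motion of $\mathbb R^n$. So whenever Theorem 1 applies, $BA=OT_0$ on $D$ for an orthogonal $O$. A fixed nonzero row of $T_0|_D$ then lies in the span of the $m$ rows of $A|_D$. For $m<\dim D$, this confines $A$ to a proper algebraic subset. ∎

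## Appendix C. Proofs of the results in Section 4

*Proof of Lemma 1.* Let $a(v)$ be the tangential part of $\gamma_v''(0)$. Then
$$Q(v)=\operatorname{Hess}f(v,v)+\langle G,a(v)\rangle.\tag{8}$$
Constant speed gives $a(v)\perp v$, so the last term vanishes when $v$ is parallel to $G$. Finally, a strongly convex function cannot have zero derivative at both ends of a segment. ∎

*Proof of Theorem 3.* We compress $\mathcal M$ along gradient lines into a small Morse chart at the minimizer. Fix $\varepsilon>0$ with $\alpha+3\varepsilon\le\alpha_f$ and $L_f+3\varepsilon\le L$. If $L=\infty$, the upper bounds below are vacuous.

**Step 1: a chart at the minimizer.** Along the negative gradient flow, $\frac{d}{d\tau}\|G\|=-\lambda_f\|G\|\le-\alpha_f\|G\|$. Each trajectory thus has finite length and converges to the unique critical point $\bar x$. Normalize $f(\bar x)=0$. Integration gives
$$f(x)=\int_0^\infty\|G\|^2\,d\tau\le\frac{\|G(x)\|^2}{2\alpha_f}.\tag{9}$$
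So $\sqrt{2f}$ decreases by at least $\sqrt{\alpha_f}$ per unit length along trajectories, and
$$2f(x)\ge\alpha_f\operatorname{dist}(x,\bar x)^2.\tag{10}$$
Hence $f$ is proper and $\operatorname{Hess}f(\bar x)$ is positive definite. Approaching $\bar x$ along an eigenvector makes $\lambda_f$ converge to its eigenvalue, so all eigenvalues lie in $[\alpha_f,L_f]$.

For small $t_0>0$, the Morse lemma gives a diffeomorphism $\phi$ from $\{f<3t_0\}$ onto a ball, with $f=\frac12\|\phi\|^2$. Let $Q_0$ denote $Q$ in its pullback geometry. The last term of (8) tends uniformly to zero at $\bar x$. After decreasing $t_0$, we therefore have
$$\alpha+2\varepsilon\le Q_0\le L\quad\text{on }\{f<3t_0\}.\tag{11}$$

**Step 2: compression.** Let $\Sigma=\{f=t_0\}$. The flow of $G/\|G\|^2$ identifies $\mathcal M\setminus\{\bar x\}$ with $(0,\infty)\times\Sigma$, in such a way that $f(t,\theta)=t$. The induced metric becomes $N\,dt^2+k$, where $N=\|G\|^{-2}$ and $k$ is a $t$-dependent metric on $\Sigma$. Direct differentiation gives $\partial_tN=-2\lambda_fN^2$.

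Let $c:[0,\infty)\to[0,\infty)$ be smooth, nondecreasing and zero on $[0,t_0]$. Define
$$p(t)=\exp\Big(-\int_0^tc\Big),\qquad\chi(t)=\int_0^tp,\qquad t_\infty=\lim_{t\to\infty}\chi(t).$$
We will choose $c$ in Step 6, with $t_\infty\le2t_0$. Set
$$\varphi(t,\theta)=\phi(\chi(t),\theta)/\sqrt{2t_\infty},\qquad\varphi(\bar x)=0.$$
This is a diffeomorphism onto $\mathbb B^n$ that maps sublevel sets to centred balls. It is a multiple of $\phi$ on $\{f\le t_0\}$, so $Q=Q_0$ there.

**Step 3: a formula for $Q$.** Fix finitely many charts covering $\Sigma$, each extending smoothly beyond the closure of its domain. All estimates below are uniform over these charts. The functions $C,C_2,C_3,\beta,c_0$ will be positive, continuous in $t\ge t_0$, and *independent of $c$*.

Along a geodesic $(u,\theta)$ of the $\phi$-geometry, $\ddot u$ and $\ddot\theta$ are quadratic forms in $(\dot u,\dot\theta)$. The form giving $\ddot u$ is positive definite, because $u=\frac12\|\phi\|^2$. Let $b$ be its restriction to $\dot u=0$. Where $\dot u\ne0$, the slope $\omega=d\theta/du$ satisfies
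$$\frac{d\omega}{du}=\frac{\ddot\theta-\omega\ddot u}{\dot u^2}=a_0+a_1\omega+a_2(\omega,\omega)-b(\omega,\omega)\,\omega,\tag{12}$$
with coefficients that are smooth in $(u,\theta)$.

Geodesics of the $\varphi$-geometry are obtained by substituting $u=\chi(t)$. Their slope $w=d\theta/dt=p\omega$ satisfies
$$\frac{dw}{dt}=-cw+p^2a_0+pa_1w+a_2(w,w)-p^{-1}b(w,w)\,w.$$
Write $|w|^2=k(w,w)$ and $E=N+|w|^2$. For arc length $s$ we have $(dt/ds)^2=1/E$, so $Q=d^2t/ds^2=-(dE/dt)/(2E^2)$. Expanding $dE/dt$ gives
$$E^2Q=\lambda_fN^2+c|w|^2+p^{-1}b(w,w)|w|^2+\mathcal R,\tag{13}$$
where
$$\mathcal R=-\tfrac12\partial_\theta N[w]-\tfrac12(\partial_tk)(w,w)-\tfrac12(\partial_\theta k[w])(w,w)-k\big(w,\,p^2a_0+pa_1w+a_2(w,w)\big).$$
Here $N,k,\lambda_f$ are evaluated at $(t,\theta)$, and $a_i,b$ at $(u,\theta)$. For $u\in[t_0,2t_0]$ and $0<p\le1$, compactness gives
$$|\mathcal R|\le C(t)(|w|+|w|^3),\qquad\beta(t)|w|^2\le b(w,w)\le C(t)|w|^2.\tag{14}$$
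Formula (13) covers all directions transverse to the level sets. A lower bound on $Q$ extends to the remaining directions by continuity.

**Step 4: the lower bound.** Let $\widetilde Q$ be the value of $Q$ in (13) with the term $c|w|^2$ omitted, and regard $t,u,p$ as independent variables. It is a ratio of polynomials of degree at most four in $w$. For $t$ near $t_0$, the denominator is at least a fixed positive multiple of $1+|w|^4$. Thus $\widetilde Q$ is continuous at $(t,u,p)=(t_0,t_0,1)$, uniformly in $(\theta,w)$, and there it equals $Q_0$. By (11), there is $0<\delta<\min(1,t_0)$, independent of $c$, such that
$$\widetilde Q\ge\alpha+\varepsilon\quad\text{if }t,u\in[t_0,t_0+\delta]\text{ and }p\in[1-\delta,1].\tag{15}$$
Note that $Q\ge\widetilde Q$, however large $c$ is.

Taking $p=1$ and $|w|\to\infty$ in (15) gives $b(w,w)\ge(\alpha+\varepsilon)|w|^2$ for $t,u\in[t_0,t_0+\delta]$. Since $t_0\le\chi(t)\le t$ and $p\le1$, the inequality
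$$p^{-1}b(w,w)\ge(\alpha+\varepsilon)|w|^2\tag{16}$$
holds for $t\in[t_0,t_0+\delta]$. For larger $t$, it holds provided that $p(t)\le\beta(t)/(\alpha+\varepsilon)$.

Whenever (16) holds, (13) and (14) give
$$E^2(Q-\alpha)\ge\varepsilon N^2+(c-2\alpha N)|w|^2+\varepsilon|w|^4-C(|w|+|w|^3).$$
By the inequality of arithmetic and geometric means, the right-hand side is nonnegative if
$$c(t)\ge c_0(t):=\max_\theta\Big(2\alpha N+\frac{C^2}{4\varepsilon N^2}+\frac{C^2}{4\varepsilon}\Big).\tag{17}$$

**Step 5: the upper bound.** A descent arc starting at a level $t_1>t_0$ has $\omega=0$ at $u_1=\chi(t_1)$. Equation (12) does not involve $c$. By compactness, there are $\eta_0\in(0,\frac12]$ and $C_1$, independent of $c$ and of the arc, with the following property. If $t_\infty-t_0\le2\eta_0$, the solution exists on $[t_0,u_1]$, stays in one chart, and $\omega(u)$ has coordinate norm at most $C_1(u_1-u)$.

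The arc therefore descends to level $t_0$. Afterwards it stays in $\{f\le t_0\}$, where (11) applies. Above that level,
$$|w|\le C_2(t)\,p\rho,\qquad\rho(t):=t_\infty-\chi(t)\le1.$$
Since $c$ is nondecreasing, $c(t)\rho(t)\le\int_t^\infty cp\le p(t)\le1$. So each of $c|w|^2$, $p^{-1}b(w,w)|w|^2$ and $|\mathcal R|$ is at most $p\rho$ times a continuous function of $t$ that is independent of $c$. Using $E\ge N$ in (13), we get
$$Q\le L_f+C_3(t)\,p(t)\rho(t)\tag{18}$$
on descent arcs, for $t\ge t_0$.

**Step 6: the choice of $c$.** Put $p_0=\min\{\beta/(\alpha+\varepsilon),1/C_3\}$. Choose $0<\eta\le\min(\eta_0,t_0/2)$ with
$$2\eta\max\Big\{1,\max_{[t_0,t_0+\delta]}C_3\Big\}\le\varepsilon.$$
Next, choose a smooth nondecreasing function $\mu$ on $[t_0,\infty)$ with
$$\mu(t)\ge\max\Big\{c_0(t),\ \frac1\eta,\ \frac2\delta\log\frac1{p_0(t+\delta/2)}\Big\}.$$
Finally, choose $0<\sigma<\min(\eta,\delta/2)$ with $\sigma\mu(t_0+\delta)\le\delta$. Let $c=\zeta\mu$, where $\zeta$ is smooth and nondecreasing, zero for $t\le t_0$, and one for $t\ge t_0+\sigma$. Then
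$$p(t_0+\sigma)\ge1-\delta,\qquad t_\infty-t_0\le\sigma+\eta\le2\eta,$$
and for $t\ge t_0+\delta$,
$$p(t)\le e^{-\frac\delta2\mu(t-\delta/2)}\le p_0(t).$$

On $[t_0,t_0+\sigma]$, the bound $Q\ge\alpha$ follows from (15). For $t\ge t_0+\sigma$, it follows because (16) and (17) both hold. Lastly, $C_3p\rho\le\varepsilon$ for all $t\ge t_0$, so (18) gives $Q\le L$ on descent arcs. This proves the claim. ∎

*Proof of Corollary 2.* Along the descent arc from $x$, the derivative of $f$ starts at $-\|G\|$ and increases at rate at most $L$. So the arc has length at least $\|G\|/L\ge r\|G\|$, and the next iterate $x^+$ lies on it. As in [7], Taylor's formula gives $f(x^+)\le f(x)-\frac r2\|G\|^2$. The estimate now follows from (9) and (10).

Given a sublevel set, compose $\varphi$ with a radial diffeomorphism $\mathbb B^n\to\mathbb R^n$ that is the identity near the image of that set. The resulting map $\tilde\varphi$ has the same segments and descent arcs within the set. If $\mathcal M=\Phi^{-1}(\mathbb R^n\times\{0\})$, put $\Psi(z)=\tilde\varphi(\Phi^{-1}(z,0))$. Then $(\Psi\times\mathrm{id})\circ\Phi$ is the required extension. ∎

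*Proof of Theorem 4.* We add steep ridges to $\frac12\|x\|^2$, leaving a Cantor set of radial valleys between them.

**The function.** View the middle-thirds Cantor set $\mathcal C\subset[0,1]$ as a set of polar angles. Its gaps of generation $j\ge1$ have length $3^{-j}$, and $(1,2\pi)$ is the gap of generation $0$. Removing the gaps of generation at most $j$ leaves $2^j$ *intervals of level $j$*, each of Cantor measure $2^{-j}$.

For a gap $I$ of generation $j$, rotate coordinates so that the positive $x_1$-axis bisects it. Choose $q\ge1$ such that $\{x_1\ge q|x_2|\}\setminus\{0\}$ lies in the open sector over $I$. Put
$$\psi=\sqrt{1+q^2x_2^2},\qquad w=x_1-\psi,\qquad F_I=\Lambda(w).$$
Here $\Lambda$ is smooth, vanishes for $w\le j+1$, and satisfies
$$\Lambda''\ge q^2\Lambda'\ge0,\qquad\Lambda(w)\ge8(w+1)^2\ \text{ for }w\ge j+2.$$
For example, take $\Lambda'=K\zeta e^{q^2w}$ with $K$ large, where $\zeta$ is smooth, nondecreasing and zero exactly for $w\le j+1$. The supports of the $F_I$ are disjoint and locally finite. So $f=\frac12\|x\|^2+\sum_IF_I$ is smooth.

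We have $0\le x_2\psi'\le\psi$, $0\le\psi''\le q^2$ and $x_2^2\psi''\le1$. On the support of $F_I$, it follows that
$$\langle\nabla f,\nabla w\rangle=x_1-x_2\psi'+\Lambda'(1+\psi'^2)\ge1+\Lambda'(1+\psi'^2)$$
and
$$\psi''(x_2-\Lambda'\psi')^2\le1+q^2\Lambda'^2\psi'^2\le q^2\langle\nabla f,\nabla w\rangle^2.$$
Consequently,
$$D^2F_I[\nabla f,\nabla f]=\Lambda''\langle\nabla f,\nabla w\rangle^2-\Lambda'\psi''(x_2-\Lambda'\psi')^2\ge0.$$
Thus the origin is the only critical point and $\alpha_f=1$. Moreover, $f=\frac12\|x\|^2$ on rays with angle in $\mathcal C$. On the bisector of a gap of generation $j$, we have $f\ge8\|x\|^2$ once $\|x\|\ge j+3$.

**The obstruction.** Suppose that $f$ is $\alpha$-strongly iso-g-convex for a diffeomorphism $\varphi:\mathbb R^2\to\mathbb R^2$. For $k_0\ge3$, choose a triangle whose interior contains the compact set $\varphi(\{f\le4^{k_0}/2\})$. The preimage of its boundary surrounds the origin. It therefore meets every ray with angle in $\mathcal C$, at a radius greater than $2^{k_0}$.

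Cut each side at the point where $f$ is smallest on it. This gives at most six iso-geodesic arcs $\gamma$, on each of which $f(\gamma(s))$ is increasing and at least $\alpha s^2/2$.

Fix one arc and $k\ge k_0$. Put $R=2^k$ and $j=R/2-3$. Consider the times at which $\gamma$ has angle in $\mathcal C$ and radius in $[R,2R]$. At these times $f\le2R^2$, so they lie in $[0,2R/\sqrt\alpha]$.

Suppose that two such times $s<s'$ give angles in different intervals of level $j$. Between them, $\gamma$ crosses the bisector of a gap of generation at most $j$, at a point where $f\le2R^2$. That point has radius at most $R/2$, so $s'-s\ge R$. Hence these times account for at most $1+2/\sqrt\alpha$ intervals of level $j$.

Summing the Cantor measure over all arcs and all $k$ gives
$$1\le6\Big(1+\frac2{\sqrt\alpha}\Big)\sum_{k\ge k_0}2^{3-2^{k-1}},$$
which is false for large $k_0$. ∎

*Proof of Proposition 1.* In geodesic polar coordinates at the vertex, the induced metric is $d\varrho^2+S(\varrho)^2d\theta^2$, with $S^2=x_3\le\varrho$. The function $f=\varrho^2/2$ is smooth and has $\lambda_f=1$.

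Suppose that $0<\alpha\le Q\le L$ in an admissible geometry. Then $L\ge1$. Let $\gamma$ be an iso-geodesic tangent to the circle $\varrho=R$ at $s=0$. Along it, $\varrho$ increases strictly with $|s|$, and $|\varrho\varrho'|\le L|s|$. For $|s|\le R/(2L)$, we get $|\varrho'|\le\frac12$ and $\varrho\le2R$. As $\gamma$ has unit speed, $\theta'$ has a fixed sign on this interval and $|\theta'|\ge1/(2\sqrt R)$.

Compare the two halves of $\gamma$ at equal values of $\varrho$. Their lifted angular difference varies continuously from $0$. It is at least $\sqrt R/(4L)$ when the first of them reaches $|s|=R/(2L)$. For large $R$, it therefore takes the value $2\pi$. Then $\gamma$ intersects itself, which contradicts admissibility. ∎
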